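# Optimal Sampling Density for Arbitrary Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal training density of Panknin, Müller and Nakajima for local polynomial smoothing is proportional to the test density times the expected squared error. We prove that this rule is nearly optimal for every model of bounded regression functions. The benchmark is the best adaptive sampling scheme that is *robust*: a label bias, which may change between rounds, adds at most $C$ times its largest squared $L_2$ norm to the risk bound. For every prior and noise law, if such a scheme reaches Bayes risk $r$ with $n$ labeled inputs, then sampling in proportion to the posterior variance reaches $2r$ with $O(C^2n\log^2(e/r))$ labels. The factor does not depend on dimension, smoothness or entropy. Against schemes that tolerate bias on average, polynomial rates are matched with no logarithm. No other power of the variance has these properties. Without a prior, we construct one scheme that matches, at every regression function, the best robust scheme in a list of $M$. It pays a polylogarithmic factor in labels, and $M$ enters only through an additive risk term of order $\log(nM)/n$.

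**Highlights**

- One sampling density is nearly optimal for all priors, input spaces and noise laws.
- The comparison loses no entropy factor, so it preserves nonparametric rates.
- One training set can serve a very large family of active learners.
- Every robust scheme can be carried out in polylogarithmically many batches.

## 1. Introduction

When labels come from simulations, measurements or experts, the choice of where to ask for them can matter as much as the choice of estimator. Active learning makes this choice from the labels seen so far. In regression it can save a constant share of the labels (Goetz et al., 2018; Panknin et al., 2021) or improve the rate of convergence (Korostelev, 1999; Castro et al., 2005; Bull, 2013). Each of these results belongs to a particular estimator or function class.

For general classes, one can compare a sampling rule with the best possible scheme. Existing comparisons lose a factor such as the logarithm of the number of hypotheses or of a covering number (Dasgupta, 2004; Golovin and Krause, 2011; Price and Zhou, 2023). In nonparametric problems this factor is a power of the inverse accuracy, so these comparisons do not preserve the rate.

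Panknin et al. (2021) ask for a scheme that is at once optimal, robust and model-agnostic. We use quantitative versions of their three requirements.

**Properties of sampling schemes.** Here a scheme is

- **robust**, if a systematic error in the labels raises its risk bound by at most a multiple of the squared size of that error;
- **optimal**, if no robust scheme, however adaptive, reaches the same risk with substantially fewer labels;
- **model-agnostic**, if it does about as well as the best of many schemes, each designed for its own model.

Our starting point is their formula. Let $p$ and $q$ be the training and test densities on $\mathbb R^d$, $v$ the noise variance and $\mathfrak C$ their local function complexity. Smoothing of order $\alpha-1$ with optimal bandwidths has, asymptotically, $\mathrm{MSE}\propto\mathfrak C\,[v/(np)]^{2\alpha/(2\alpha+d)}$. Their optimal density is
$$p\propto[\mathfrak C q]^{\frac{2\alpha+d}{4\alpha+d}}\,v^{\frac{2\alpha}{4\alpha+d}} .$$
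Substitution shows that it is exactly the solution of
$$p(x)\propto q(x)\,\mathrm{MSE}(x).\tag{1}$$
Equation (1) mentions no bandwidth, smoothness or dimension. We show that it remains nearly optimal when these notions are absent, and when the competitor may plan its queries in any adaptive way.

The reason is as follows. Consider the region in which a competitor samples much more densely than (1). This region carries only a small share of the current error. Answering the competitor's queries there with our current estimate therefore introduces only a small bias, which a robust competitor tolerates. All its other queries can be answered from a sample drawn according to (1). Our sample thus allows us to replay the competitor.

In Sec. 2 we prove the main theorems, with the posterior variance in the role of the MSE. Sec. 3 removes the prior. Sec. 4 discusses the assumptions and earlier work. Sec. 5 derives explicit risk bounds in the ordinary unbiased model, and Sec. 6 concludes.

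## 2. Analyzing Optimal Training under an Arbitrary Prior

Let $\mathcal X$ be a standard Borel space with a known test distribution $\mu$. From now on, densities and integrals are taken with respect to $\mu$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Let $\mathcal B$ be the set of measurable functions $\mathcal X\to[0,1]$. The target is $f\in\mathcal B$. Random functions are assumed jointly measurable.

Labels follow a known kernel $P$: a *label from $g\in\mathcal B$* at $x$ is a draw from $P(\cdot\mid x,g(x))$. This covers heteroscedastic Gaussian, binary and noiseless labels.

### 2.1. Preliminaries

**Definition 1.** A *sampling scheme with budget $n$* works in rounds. In round $t$:

1. Using its observations and fresh randomness, the scheme chooses a probability density $p_t$ and a nonempty finite list of positive integers $k_{t,i}$, called multiplicities.
2. The annotator chooses $f_t\in\mathcal B$. This choice may depend on $f$, on step 1, on the whole past, and on private information and randomness.
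3. Conditionally on all this, inputs $X_{t,i}$ are drawn independently from $p_t$, and $X_{t,i}$ receives $k_{t,i}$ independent labels from $f_t$.

After at most $n$ labels the scheme outputs $\hat f\in\mathcal B$. Any process of this form is a *run* of the scheme.

The ordinary regression model is the case $f_t=f$. A scheme may use one label per round, so it may be fully sequential. Multiplicities allow repeated measurements at an input.

**Definition 2.** Let $C\ge1$. A scheme is *$(r,C)$-robust at $f$* if all its runs satisfy
$$\mathbb E\|\hat f-f\|^2\le r+C\,\mathbb E\max_t\|f_t-f\|^2.\tag{2}$$
It is *$(r,C)$-robust under a prior $\pi$* if (2) holds for all runs in which $f\sim\pi$.

**Remark 3.** For one round, (2) follows from the usual oracle inequality. Suppose that $\mathbb E\|\hat f-g\|^2\le a\inf_h\{\|h-g\|^2+\mathrm{pen}(h)\}$ for labels from any $g$, with $\mathrm{pen}\ge0$. The triangle inequality gives (2) with $r=4a\inf_h\{\|h-f\|^2+\mathrm{pen}(h)\}$ and $C=4a+2$. For several rounds, (2) allows a different misspecification in each round.

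Fix a finite set $\mathcal K$ of multiplicities. The basic case is $\mathcal K=\{1\}$. For an integrable $w\ge0$, a *$w$-sample from $g$* consists of independent Poisson processes with intensities $(w/k)\,d\mu$, one for each $k\in\mathcal K$. Each point of the process with index $k$ carries $k$ independent labels from $g$. The expected number of labels is $|\mathcal K|\int w$.

The next lemma rests on the soft local time coupling of Popov and Teixeira (2015).

**Lemma 4 (Replay).** *Let $\mathcal A$ be a scheme with budget $n$ and multiplicities in $\mathcal K$, and let $g,m\in\mathcal B$. There is a randomized procedure that reads only $w$, $m$ and a $w$-sample from $g$, and produces a run of $\mathcal A$ and a set $B\subseteq\mathcal X$ such that:*

*(a) in each round, $f_t=m$ on a set $B_t\subseteq B$ and $f_t=g$ elsewhere;*

*(b) $\mathbb E\int_Bw\le n$ and $\mathbb P\big(\int_Bw>3n\log n\big)\le n^{-2}$.*

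*Proof.* Give each sample point $X$ an independent height, uniform on $[0,w(X)]$. For each $k$, add an independent Poisson process of intensity $\mu(dx)\,dh/k$ on $\{h>w(x)\}$. This yields independent Poisson processes $\Pi_k$ of that intensity on $\mathcal X\times(0,\infty)$. For the analysis, imagine that the added points also carry labels from $g$. These labels will never be read.

We maintain a function $G$, initially zero, with the following invariant. Given the past, the labeled points strictly above the graph of $G$ form independent Poisson processes with their original intensities.

To serve a request for one input with density $p$ and multiplicity $k$, consider the points $(x,h)\in\Pi_k$ above $G$ with $p(x)>0$, and put
$$s=\frac{h-G(x)}{k\,p(x)} .$$
The pairs $(x,s)$ form a Poisson process of intensity $p(x)\mu(dx)\,ds$. Select the point with the smallest $s$, and call this value $\xi$. Then $\xi$ is standard exponential. Independently of $\xi$, the selected input has density $p$ and carries labels from $g$. Replace $G$ by $G+k\xi p$. The invariant persists, by the strong Markov property at the first arrival for $\Pi_k$, and by independence for the other processes.

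In round $t$, select all requested inputs in this way. Let $G_t$ be the resulting function, and put $B_t=\{G_t>w\}$. A selected input $X\notin B_t$ has height at most $G_t(X)\le w(X)$. It is therefore a real sample point, and we pass on its labels. For $X\in B_t$ we generate fresh labels from $m$.

The set $B_t$ depends only on the past, the design and this round's variables $\xi$. These variables are independent of this round's selected inputs and labels, so we may regard them as drawn first. We thus have a run in which $f_t$ is as in (a). The sets $B_t$ increase. Let $B$ be the last one.

For the final $G$ we have $\int_Bw\le\int G=\sum k\xi$, where the sum is over all requests. Each $k$ is fixed before its $\xi$, and $\sum k\le n$. This gives the bound on the mean. There are at most $n$ requests, so all $\xi$ are at most $3\log n$ except with probability $n^{-2}$. ∎

By (a), the replayed run satisfies
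$$\max_t\|f_t-f\|^2\le\|g-f\|^2+\int_B(f-m)^2.\tag{3}$$

### 2.2. Optimal Sampling in Batches

Let $f\sim\pi$, where $\pi$ is any prior on $\mathcal B$. Given the data $D_j$ of the first $j$ batches, put
$$m_j(x)=\mathbb E[f(x)\mid D_j],\qquad V_j(x)=\mathrm{Var}(f(x)\mid D_j),\qquad \rho_j=\int V_j .$$
*Variance sampling with batch size $\lambda$* takes as its next batch a $(\lambda V_j/\rho_j)$-sample from $f$. If $\rho_j=0$, read $V_j/\rho_j$ as $1$. Since intensities are relative to $\mu$, this is rule (1). The Bayes risk $R_j=\mathbb E\rho_j=\mathbb E\|m_j-f\|^2$ is nonincreasing, and $R_0\le1/4$.

We can now state the main result.

**Theorem 5.** *Let $\pi$ be any prior and $0<r,\eta\le1$. Suppose that some scheme with budget $n$ and multiplicities in $\mathcal K$ is $(r,C)$-robust under $\pi$. Put $\ell=\log(e/r)$. If*
$$\lambda\ge\frac{12Cn}{\eta}\qquad\text{and}\qquad J\ge\lceil\ell\rceil\Big\lceil\frac{6C\ell}{\eta}\Big\rceil,$$
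*then variance sampling satisfies $R_J\le(1+\eta)r$. In particular, $O(|\mathcal K|\,C^2\eta^{-2}n\,\ell^2)$ labels in expectation suffice.*

*Proof.* Fix $j$. Conditionally on $(f,D_j)$, replay the competitor on batch $j+1$, with $g=f$, $m=m_j$ and $w=\lambda V_j/\rho_j$. Its output $\hat f$ and the set $B$ are functions of $D_{j+1}$ and of independent randomness. The posterior mean is at least as good as $\hat f$. Hence (2) and (3) give
$$R_{j+1}\le r+C\,\mathbb E\int_B(f-m_j)^2=r+C\,\mathbb E\int_BW,\tag{4}$$
where $W(x)=\mathbb E[(f(x)-m_j(x))^2\mid D_{j+1}]$.

Lemma 4(b) gives $\mathbb E\int_BV_j\le nR_j/\lambda$. However, $B$ depends on the new batch, so $W$ may be much larger than $V_j$ on $B$. We show that this cannot happen in many batches.

Let $\phi(z)=z\log(e/z)$, which is nonnegative, increasing and concave on $[0,1]$. Put $\Phi_j=\mathbb E\int\phi(V_j)$. We have $V_{j+1}\le W\le1$ and $\mathbb E[W\mid D_j]=V_j$. In particular, $W=0$ almost surely where $V_j=0$. Therefore
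$$\Phi_j-\Phi_{j+1}\ge\mathbb E\int\big(\phi(V_j)-\phi(W)\big)=\mathbb E\int\Big(W\log\frac W{V_j}-W+V_j\Big).$$
The last integrand is nonnegative. The inequality $2z-z\log z\le e$, applied to $z=W/V_j$, reads
$$W\le(e-1)V_j+\Big(W\log\frac W{V_j}-W+V_j\Big).$$
Integrating over $B$ and inserting into (4), we obtain
$$R_{j+1}\le r+\frac{2Cn}{\lambda}R_j+C(\Phi_j-\Phi_{j+1}).\tag{5}$$

Let $b=\lceil6C\ell/\eta\rceil$. If $R_i\ge r$, Jensen's inequality gives $\Phi_i\le\phi(R_i)\le\ell R_i$. Average (5) over $j=i,\dots,i+b-1$ and use the monotonicity of $R_j$:
$$R_{i+b}\le r+\frac\eta6R_i+\frac{C\ell}{b}R_i\le r+\frac\eta3R_i .$$
If $R_i<r$, the resulting inequality is trivial. After $\lceil\ell\rceil$ such blocks,
$$R_J\le\frac r{1-\eta/3}+\frac14\Big(\frac\eta3\Big)^{\lceil\ell\rceil}\le\Big(1+\frac\eta2\Big)r+\frac{\eta e^{-\ell}}4\le(1+\eta)r.\qquad∎$$

The sampler does not know the competitor. One choice of $\lambda$ and $J$ serves for all competitors that satisfy the two inequalities. Rounding multiplicities up to powers of two at most doubles a budget, so $|\mathcal K|=O(\log 2n)$ covers every scheme of Definition 1.

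### 2.3. The Sequential Procedure

Now let variance sampling draw one input at a time and update the posterior after each label. In this subsection the index of $D_u,m_u,V_u,\rho_u,R_u$ counts labels.

A scheme with $n$ rounds of one label each is *$(r,C)$-robust on average* under $\pi$ if all its runs with $f\sim\pi$ satisfy
$$\mathbb E\|\hat f-f\|^2\le r+\frac Cn\sum_{t=1}^n\mathbb E\|f_t-f\|^2.\tag{6}$$
This asks more than (2). In return, the logarithms disappear.

**Theorem 6.** *If some scheme with budget $n$ satisfies (6), then sequential variance sampling satisfies*
$$R_{N+\lceil64Cn\rceil}\le r+\tfrac12R_N\qquad\text{for all }N\ge0.\tag{7}$$
*Suppose that for every $n$ some scheme satisfies (6) with $r=An^{-\gamma}$, where $A\ge1$, $\gamma>0$ and $C$ are fixed. Then $R_N\le c_\gamma A\,(C/N)^\gamma$ for all $N\ge1$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* Put $S=\lceil64Cn\rceil$, $\Lambda=S/(4n)\ge16C$ and $w_u=V_u/\rho_u$. Start the competitor at time $N$. Suppose that at time $u\in\{N,\dots,N+S-1\}$ it is waiting for an input with density $p_t$. Let
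$$B_u=\{p_t>\Lambda w_u\},\qquad a=\int_{B_u}p_t .$$
Then $\int_{B_u}V_u\le\rho_u/\Lambda$.

Variance sampling now draws a labeled input $X$ from $w_u$. If $X\notin B_u$, pass it to the competitor with probability $p_t(X)/(\Lambda w_u(X))$. The total probability of this event is $(1-a)/\Lambda$. If nothing was passed, then with probability $a/(\Lambda-1+a)$ pass a synthetic input, drawn from $p_t$ conditioned on $B_u$, with a label from $m_u$. The total probability of this second event is $a/\Lambda$.

Given $f$ and the past, the competitor is thus served with probability $1/\Lambda$. Given also that it is served, its input has density $p_t$ and its label is from
$$f_t=f\,\mathbf 1_{B_u^c}+m_u\mathbf 1_{B_u}.$$
For the analysis only, complete any rounds that remain at time $N+S$ with $f_t=f$. This defines a run.

The state of the competitor at time $u$ is a function of $D_u$ and of independent randomness. Hence
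$$\sum_t\mathbb E\|f_t-f\|^2=\sum_{u=N}^{N+S-1}\frac1\Lambda\,\mathbb E\Big[\mathbf 1\{\text{waiting at }u\}\int_{B_u}V_u\Big]\le\frac{SR_N}{\Lambda^2}\le\frac{nR_N}{4C}.$$
By (6), the output has risk at most $r+R_N/4$.

The $n$ waiting times are geometric with mean $\Lambda$ and independent of $(f,D_N)$. By Markov's inequality, the run is unfinished at time $N+S$ with probability at most $1/4$. Use $m_N$ on that event and the competitor's output otherwise. This estimator uses only $D_{N+S}$ and independent randomness, and its risk is at most $r+R_N/2$. This proves (7).

For the second claim, let $b=\lceil\gamma\rceil+1$. In stage $i=0,1,\dots$, apply (7) $b$ times with $n=2^i$. The risk $x_i$ after stage $i$ satisfies $x_0\le 1$ and $x_i\le2A2^{-i\gamma}+2^{-\gamma-1}x_{i-1}$. By induction, $x_i\le4A2^{-i\gamma}$. Stages $0$ to $i$ use at most $65Cb\,2^{i+1}$ labels. The claim follows because $R_N$ is nonincreasing and at most $1/4$. ∎

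## 3. Sampling without a Prior

The results so far assume that $f$ is drawn from the prior used by the sampler. We now fix an arbitrary $f\in\mathcal B$ and allow our own labels to be biased. We are given schemes $\mathcal A_1,\dots,\mathcal A_M$, for instance one for each candidate model, and we do not know which of them suits $f$. Running them all would multiply the budget by $M$. Instead we learn a density that plays the role of (1) and replay all of them on the same data.

In this section, a label $Y$ from $g$ at $x$ is real and satisfies $\mathbb Ee^{s(Y-g(x))}\le e^{s^2/2}$ for all $s\in\mathbb R$. We assume $n\ge3$. The letter $c$ denotes absolute constants.

### 3.1. Estimation of the Local Error

We need to measure squared errors as small as about $1/n$, far below the noise level. Repeated labels make this possible: many inputs with few labels detect large deviations, and few inputs with many labels detect small ones. This allocation is familiar from multilevel Monte Carlo (Giles, 2008) and from Levin's work investment strategy (see Goldreich, 2017).

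**Lemma 7.** *Let $\mu(U)>0$, and let $\mathcal H$ be a nonempty finite family of pairs $(h,A)$ with $h\in\mathcal B$ and $A\subseteq U$. Put $e(h,A)=\int_A(f-h)^2$. One round with at most $cn\log^2n$ labels from any $g\in\mathcal B$, whose multiplicities are powers of two, yields estimates $\hat e(h,A)$ with the following property. With probability at least $1-n^{-2}$, all pairs satisfy*
$$\hat e\le c_0(e+\Delta),\qquad e\le c_0(\hat e+\Delta),\qquad\text{where}\quad\Delta=\|g-f\|^2+\frac{\mu(U)\log(n|\mathcal H|)}n .$$
*Here $c_0\ge1$ is an absolute constant.*

*Proof.* Let $L=\lceil\log_4n\rceil$ and $a_l=2^{-l}$ for $0\le l\le L$. At level $l$, draw $n_l=\lceil na_l^2\rceil$ inputs $X_{l,i}$ from $\mu$ conditioned on $U$. Their multiplicity is the least power of two that is at least $192a_l^{-2}\log n$. Each level uses at most $cn\log n$ labels. Let $\bar Y_{l,i}$ be the average label at $X_{l,i}$, and put
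$$\hat e(h,A)=\mu(U)\sum_l\frac{a_l^2}{n_l}\sum_i\mathbf 1\{X_{l,i}\in A,\ |\bar Y_{l,i}-h(X_{l,i})|>a_l/2\}.$$

Each average is within $a_l/4$ of $g(X_{l,i})$ except with probability $2n^{-6}$. There are at most $3n$ inputs, so this holds for all of them except with probability $n^{-2}/2$. On this event $S^-\le\hat e\le S^+$. Here $S^-$ and $S^+$ are defined like $\hat e$, with the second condition replaced by $|g-h|(X_{l,i})\ge a_l$ and by $|g-h|(X_{l,i})>a_l/4$, respectively.

For $z\in[0,1]$ we have
$$\sum_la_l^2\,\mathbf 1\{z>a_l/4\}\le22z^2,\qquad\sum_la_l^2\,\mathbf 1\{z\ge a_l\}\ge\frac{z^2-1/n}4 .$$
With $e'=\int_A(g-h)^2$, it follows that $\mathbb ES^+\le22e'$ and $\mathbb ES^-\ge(e'-\mu(U)/n)/4$.

Both $S^\pm$ are sums of independent variables in $[0,b]$, where $b=\mu(U)/n$. Any such sum $S$ satisfies $\mathbb Ee^{S/b}\le e^{2\mathbb ES/b}$ and $\mathbb Ee^{-S/b}\le e^{-\mathbb ES/(2b)}$. Hence each of the inequalities
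$$S^+\le2\,\mathbb ES^++bx,\qquad S^-\ge\tfrac12\mathbb ES^--bx$$
fails with probability at most $e^{-x}$. Take $x=\log(4n^2|\mathcal H|)$ and a union bound over $\mathcal H$. Finally, use $e'\le2e+2\|g-f\|^2$ and $e\le2e'+2\|g-f\|^2$. ∎

### 3.2. Algorithmic Summary

Let $\mathcal K$ be the set of powers of two up to $n$. Given $C\ge1$, put
$$\zeta=\frac1{6c_0^4C},\qquad J=\Big\lceil\frac{\log n}\zeta\Big\rceil,\qquad\lambda=\frac{3n\log n}\zeta .$$
The density is learned by multiplicative weights (see Arora et al., 2012).

**Algorithm 1.** Start with $m\equiv0$. Perform the following epoch $\lceil\log_2n\rceil$ times, then output $m$.

Set $p_1\equiv1$. For $i=1,\dots,J$:

1. *Sample.* In one round, request $\lceil3\lambda/k\rceil$ inputs from $p_i$ with multiplicity $k$, for each $k\in\mathcal K$. Afterwards keep an independent $\mathrm{Poisson}(\lambda/k)$ number of them, to obtain a $\lambda p_i$-sample.
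2. *Replay.* Apply Lemma 4 to every $\mathcal A_j$, with this sample and the current $m$. Call the results $\hat f_{ij}$ and $B_{ij}$. If step 1 had too few inputs, set $\hat f_{ij}=m$ and $B_{ij}=\emptyset$ instead.
3. *Locate the error.* Call $B_{ij}$ admissible if $\int_{B_{ij}}p_i\le\zeta$. Apply Lemma 7, with $U=\mathcal X$, to the pairs $(m,B_{ij})$ with admissible $B_{ij}$. Let $B_i$ be the set with the largest estimate, or $\emptyset$ if none is admissible.
4. *Reweight.* Set $p_{i+1}\propto p_i(1+\mathbf 1_{B_i})$.

To end the epoch, apply Lemma 7 to all pairs $(\hat f_{ij},\mathcal X)$. Replace $m$ by the function with the smallest estimate.

### 3.3. Model-Agnostic Optimality

**Theorem 8.** *Let $\mathcal A_1,\dots,\mathcal A_M$ have budget $n$ and multiplicities in $\mathcal K$. Algorithm 1 uses $O(C\log^2n)$ rounds and $O(C^2n\log^4n)$ labels. For every $f\in\mathcal B$ and $r\ge0$, if at least one $\mathcal A_j$ is $(r,C)$-robust at $f$, then every run of Algorithm 1 satisfies*
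$$\mathbb E\|\hat f-f\|^2\le c\Big(r+C\,\frac{\log(nM)}n+C\,\mathbb E\max_t\|f_t-f\|^2\Big).$$

*Proof.* An epoch has at most $2J+1$ rounds, each with $O(Cn\log^2n)$ labels. This gives the counts. If $C>n$, the risk bound is trivial, so assume $C\le n$.

Put $\tau=\log(nM)/n$, and note that $\log(nJM)/n\le c\tau$. Let $\delta=\max_t\|f_t-f\|^2$, taken over all rounds of Algorithm 1. Fix an epoch that starts with $m$ and ends with $m'$. Write $\rho=\|f-m\|^2$ and $e(B)=\int_B(f-m)^2$.

We first show that, on every sample path,
$$\frac1J\sum_{i=1}^Je(B_i)\le3\zeta\rho+\frac2n.\tag{8}$$
We may assume $\rho>0$. Each normalizing constant in step 4 is at most $1+\zeta$, so
$$\log p_{J+1}\ge(\log2)\sum_i\mathbf 1_{B_i}-J\zeta .$$
Integrate against the probability density $(f-m)^2/\rho$. By Jensen's inequality and $(f-m)^2\le1$, the left side integrates to at most $\log(1/\rho)$. Thus
$$(\log2)\sum_ie(B_i)\le\rho\log(1/\rho)+J\zeta\rho .$$
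Now (8) follows from $\rho\log(1/\rho)\le\rho\log n+1/n$ and $\log n\le J\zeta$.

Next let $\mathcal A_j$ be $(r,C)$-robust at $f$, and fix $i$. A Poisson variable with mean $\nu$ exceeds $3\nu$ with probability at most $e^{-\nu}$. Since $\lambda/k\ge3\log n$, step 1 has too few inputs with probability at most $n^{-2}$. The Poisson numbers are drawn after the annotator has chosen this round's function $g$. Conditionally on the past and $g$, the retained data therefore agree with an exact $\lambda p_i$-sample from $g$, except with that probability. All squared errors are at most $1$, so (2) and (3) give
$$\mathbb E\|\hat f_{ij}-f\|^2\le r+C\,\mathbb E\delta+C\,\mathbb E\,e(B_{ij})+2Cn^{-2}.$$

By Lemma 4(b), $B_{ij}$ is admissible except with probability $n^{-2}$. If it is admissible and the estimates in step 3 are accurate, then $e(B_{ij})\le c_0^2e(B_i)+c(\delta+\tau)$. Consequently,
$$\mathbb E\|\hat f_{ij}-f\|^2\le r+c_0^2C\,\mathbb E\,e(B_i)+cC(\mathbb E\delta+\tau).\tag{9}$$

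Except with probability $n^{-2}$, the final selection satisfies
$$\|m'-f\|^2\le c_0^2\min_i\|\hat f_{ij}-f\|^2+c(\delta+\tau).$$
Bound the minimum by the average over $i$, and use (8), (9) and $3c_0^4C\zeta=1/2$. This yields
$$\mathbb E\|m'-f\|^2\le\tfrac12\,\mathbb E\|m-f\|^2+c\,(r+C\tau+C\,\mathbb E\delta).$$
After $\lceil\log_2n\rceil$ epochs, the initial error contributes at most $1/n\le\tau$. ∎

**Remark 9.** Nothing is assumed about the accuracy or robustness of the other schemes in the list. Two special cases deserve mention.

- Let each $\mathcal A_j$ be a fixed training density paired with an estimator that has an ordinary oracle inequality (Remark 3). Then Algorithm 1 competes with the oracle that knows $f$ and chooses both the model and its training density.
- For $M=1$, the theorem converts any robust scheme, even a fully sequential one, into a robust scheme with $O(C\log^2n)$ rounds.

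## 4. Discussion and Related Work

### 4.1. The Active Learning Properties

Some restriction on the competitor is necessary. Let $f$ take independent fair binary values on $2N$ cells of equal mass, with noiseless labels. Add an atom at which the value of $f$ encodes all these bits. One label at the atom gives risk zero. As the mass of the atom tends to zero, variance sampling with $N$ labels retains risk at least $1/8-o(1)$. This competitor is defeated by a bias of vanishing norm, and Definition 2 excludes it.

One might also try densities proportional to $V^\theta$. The case $\theta=0$ is random test sampling, and $\theta=1/2$ uses the posterior standard deviation. Large $\theta$ approaches greedy uncertainty sampling. Every $\theta\ne1$ loses a power of the accuracy.

**Proposition 10.** *Let $\theta\ge0$, $\theta\ne1$ and $\kappa=|1-\theta|/3$, and let labels be noiseless. For every sufficiently small $s>0$ there is a prior under which a scheme with one label is $(s^{1+\kappa},1)$-robust, whereas sequential sampling proportional to $V^\theta$ has Bayes risk at least $s/16$ after $\lfloor s^{-\kappa}\rfloor$ labels.*

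*Proof.* Split $\mathcal X=[0,1]$, with uniform $\mu$, into intervals $I$ and $I'$. Split $I'$ into at least $2s^{-\kappa}$ equal cells. Let $f=\frac12\pm a$ on $I$ and $f=\frac12\pm a'$ on each cell, with independent fair signs. Choose the parameters as follows:

- for $\theta<1$, take $\mu(I)=s$, $a^2=1/4$ and $a'^2=s^{1+\kappa}/4$;
- for $\theta>1$, take $\mu(I')=s^{1+\kappa}$, $a'^2=1/4$ and $a^2=s/4$.

In both cases $\mu(I)a^2\ge s/8$ and $\mu(I')a'^2\le s^{1+\kappa}$.

The competitor draws one input uniformly from $I$. It predicts the observed label on $I$ and $\frac12$ elsewhere. Its risk is at most $s^{1+\kappa}+\mathbb E\|f_1-f\|^2$.

Under the rule $V^\theta$, at least half of the cells remain unseen throughout. Until $I$ is hit, each query therefore hits it with probability at most
$$\frac{2\mu(I)a^{2\theta}}{\mu(I')a'^{2\theta}}\le4s^{2\kappa}.$$
With probability at least $1-4s^\kappa\ge1/2$, the interval $I$ is never hit. On that event the posterior risk is at least $s/8$. ∎

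### 4.2. Properties of the Proposed Sampling Method

**(optimal)** Theorems 5 and 6 compare rule (1) with all robust schemes of Definition 1, including their estimators, at finite sample sizes.

**(robust)** Theorems 5 and 6 evaluate variance sampling with a correct prior and unbiased labels. Algorithm 1 needs neither, and it satisfies the same kind of inequality as its competitors.

**(model-agnostic)** The label budget of Algorithm 1 does not depend on the number of candidate schemes. If one of them has risk $r\ge(\log n)/n$, the list may contain $e^{nr}$ schemes at the cost of a factor $O(C)$ in the risk.

### 4.3. Related Work

Rule (1) is not new in itself. It is a sampling version of error equidistribution (de Boor, 1973). For noiseless binary labels it is query by committee (Seung et al., 1992), which Freund et al. (1997) analyzed under a lower bound on the information gain. Tosh and Dasgupta (2018) extended that rule to other losses. For noiseless Gaussian processes it is adaptive column sampling, or randomly pivoted Cholesky (Deshpande et al., 2006; Chen et al., 2022). Those analyses obtain recursions resembling (7) from linear algebra, and Chen et al. show that the extremes $\theta=0$ and $\theta=\infty$ fail. What is new here, to our knowledge, is the comparison with adaptive competitors for arbitrary priors and noise.

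The closest general result is that of Price and Zhou (2023) for binary classification. They compete with all schemes that tolerate a *fixed* corruption, which is a larger benchmark than ours. They lose the logarithm of a covering number, and they show that avoiding this loss is NP-hard in their setting. Their proof uses an adversary who resets labels to the current majority, and our substitution of $m$ for $f$ is of the same kind. They use it to bound the information gained per query, which leads to the entropy factor. We use it to replay the entire competitor. For Bayesian linear regression, Mussmann (2026) shows that greedy risk reduction has a worst-case approximation ratio linear in the largest initial leverage score.

For one round, Definition 2 corresponds to the $L_2$ neighborhoods of robust design (Huber, 1975), in which designs must have densities (Wiens, 1992). An annotator who sees the sampling distribution but not the draw appears in corruption-robust bandits (Lykouris et al., 2018). Couplings of adaptive with independent samples by rejection are used in smoothed online learning (Haghtalab et al., 2021). Baram et al. (2004) combine a few active learners with a bandit algorithm. Esfandiari et al. (2021) reduce the number of rounds under adaptive submodularity, which we do not assume.

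## 5. Examples

We now insert specific competitors. The two corollaries concern ordinary unbiased labels and contain no robustness assumption.

### 5.1. Linear Models and Non-isotropic Partitions

Suppose that a label from $g$ at $x$ has mean $g(x)$ and variance at most $v(x)$. For a finite-dimensional subspace $\mathcal S\subset L_2(\mu)$ with orthonormal basis $(\varphi_i)$, let $\Pi_{\mathcal S}$ be the orthogonal projection and $K_{\mathcal S}=\sum_i\varphi_i^2$.

**Corollary 11.** *For every prior and all $n,J\ge1$, sequential variance sampling satisfies*
$$R_{128nJ}\le2\inf_{\mathcal S}\Big\{\mathbb E\|f-\Pi_{\mathcal S}f\|^2+\frac2n\Big(\int\sqrt{K_{\mathcal S}(1+v)}\Big)^2\Big\}+2^{-J}.$$

*Proof.* Fix a nonzero $\mathcal S$ for which the integral is finite. The case $\mathcal S=\{0\}$ is trivial. The competitor samples from $p\propto\sqrt{K_{\mathcal S}(1+v)}$ and estimates the $i$-th coefficient by $n^{-1}\sum_tY_t\varphi_i(X_t)/p(X_t)$.

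The error of the coefficient vector has two parts. One is an average of martingale differences, with mean square at most $n^{-1}\int K_{\mathcal S}(1+v)/p$. The other is the coefficient vector of $n^{-1}\sum_t(f_t-f)$, with squared norm at most $n^{-1}\sum_t\|f_t-f\|^2$. Clipping the estimate to $[0,1]$ does not increase its error. Thus (6) holds with $C=2$ and with $r$ equal to the expression in braces. Apply (7) $J$ times. ∎

For piecewise polynomials with $D$ coefficients on each cell $I$ of a partition, Cauchy–Schwarz bounds the integral by $\sum_I\big(D\int_I(1+v)\big)^{1/2}$. For small cells of volume $|\Sigma(x)|$, this is a Riemann sum for $\int\sqrt{Dq(1+v)/|\Sigma|}\,dx$. It has the form of the density $\sqrt{qv/|\Sigma|}$ of Panknin et al. (2021), with $1+v$ in place of $v$. The cells may have any shape and orientation, and no bandwidth is estimated. In Corollary 11 the partition may depend on the prior. For sub-Gaussian noise, Theorem 8 allows it to be selected from a list depending on $f$.

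### 5.2. Functions with Edges

Robustness still permits gains in rate. Assume the noise condition of Sec. 3, and let $\mathcal F\subseteq\mathcal B$. Consider finite families of pairs $(h,A)$ with $h\in\mathcal B$ and $\mu(A^c)\le u$, such that every $f\in\mathcal F$ has $\int_A(f-h)^2\le\epsilon$ for some pair. Let $H(\epsilon,u)$ be the logarithm of the smallest size of such a family.

**Lemma 12.** *Let $1/n\le\epsilon\le1/2$ and $T=\lceil\log_2(1/\epsilon)\rceil$. Suppose that $2^{-t}H(\epsilon,2^{-t})\le n\epsilon$ for $t=1,\dots,T$. Then a scheme with $cn\log^3n$ labels, whose multiplicities are powers of two, is $(c\epsilon\log n,\ c\log n)$-robust at every $f\in\mathcal F$.*

*Proof.* Let $U_1=\mathcal X$. In round $t\le T$, stop if $\mu(U_t)=0$. Otherwise take a smallest family for $u=2^{-t}$ and apply Lemma 7 on $U_t$ to the pairs $(h,A\cap U_t)$. Let $(h_t,A_t)$ have the smallest estimate. Set $\hat f=h_t$ on $A_t\cap U_t$, and put $U_{t+1}=U_t\setminus A_t$. Then $\mu(U_{t+1})\le2^{-t}$.

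Except with probability $n^{-2}$, the error committed in round $t$ is at most
$$c\Big(\epsilon+\|f_t-f\|^2+2^{-t}\,\frac{H(\epsilon,2^{-t})+\log n}n\Big).$$
Set $\hat f=0$ on the remaining set, which has mass at most $\epsilon$. Summing over $t$ and taking expectations proves the claim. ∎

Let $\mu$ be uniform on $[0,1]^d$ with $d\ge2$, and let the noise be standard Gaussian. Let $\mathcal F$ consist of the functions that equal $g_1$ where $x_d\le b(x_1,\dots,x_{d-1})$ and $g_2$ elsewhere. Here $g_1,g_2,b$ take values in $[0,1]$. The functions $g_1,g_2$ lie in the unit Hölder ball of order $\beta$, and $b$ lies in that of order $\gamma$. Put
$$\psi_N=\max\big\{N^{-2\beta/(2\beta+d)},\,N^{-\gamma/(d-1)}\big\}.$$
Constants may now depend on $\beta,\gamma,d$.

**Corollary 13.** *Run variance sampling with $\mathcal K$ the powers of two up to $N$, with $J=\lceil\log^4N\rceil$ batches and with $\lambda=N/(J|\mathcal K|)$. It uses $N$ labels in expectation. For all large $N$ and every prior on $\mathcal F$, its Bayes risk is at most $c\,\psi_N\log^{11}N$.*

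*Proof.* A Hölder ball of order $\beta$ in $d$ variables has sup-norm entropy $O(a^{-d/\beta})$ at accuracy $a$ (Kolmogorov and Tikhomirov, 1959). Approximate $g_1,g_2$ to within $\sqrt\epsilon$ and $b$ to within $u/2$. Let $A$ omit the strip of vertical width $u$ centered on the approximate edge. This gives
$$H(\epsilon,u)\le c\big(\epsilon^{-d/(2\beta)}+u^{-(d-1)/\gamma}\big).$$
Lemma 12 therefore applies when $\epsilon$ is a sufficiently large multiple of $\psi_n$. Take $n=\lfloor N/\log^{10}N\rfloor$. For large $N$, the resulting scheme satisfies both conditions of Theorem 5 with $\eta=1$. Finally, $\psi_n\le c\,\psi_N\log^{10}N$. ∎

No sequential scheme, robust or not, has worst-case risk of smaller order than $\psi_N$ on $\mathcal F$ (see Korostelev, 1999; Castro et al., 2005). This is the usual Fano bound: for any sequential design, the Kullback–Leibler divergence between the data laws of $f$ and $f'$ is at most $N\sup|f-f'|^2/2$. Under random test sampling the edge term is $N^{-\gamma/(\gamma+d-1)}$ instead (Korostelev and Tsybakov, 1993). Up to logarithms, rule (1) thus obtains the whole gain of active learning on this class.

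## 6. Conclusion and Outlook

Sampling in proportion to test density times expected squared error is nearly optimal among robust schemes for every prior on bounded functions. Against schemes that are robust on average, it loses only a constant in polynomial rates. A prior-free version lets a very large family of robust active learners share one training set.

Our results leave several questions open. They hold up to constants or logarithms, so they do not recover the exact asymptotic savings of Panknin et al. (2021), and they do not decide those authors' conjecture on indefinite Hessians. The benchmark excludes multi-round schemes that tolerate only a fixed bias, and designs with dependent inputs within a round other than repetitions. We do not know whether the logarithms in Theorem 5 are necessary. Finally, we assume a known noise law and count only labels. Computing posterior variances, or replaying $M$ schemes, may be expensive.
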